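# A short proof of the limit dichotomy for a general reduced-order dependence measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite-valued variables with a strictly positive joint distribution, we give a short proof of the results of Kubkowski, Łazęcka and Mielniczuk on the normal and quadratic-form limits of the empirical measure $\hat J^{\beta,\gamma}$. For a binary response and $\beta=\gamma\ne0$ we obtain a necessary and sufficient condition for the asymptotic variance to vanish. It yields their description of this case, except for one assertion concerning Joint Mutual Information (JMI), which we show to be false and correct. For JMI the response need not be binary.

**Keywords:** conditional mutual information · asymptotic distribution · information density · reduced-order dependence measure.

## 1 INTRODUCTION

Consider deciding whether a candidate feature $X$ is informative about a response $Y$ once features $Z_1,\dots,Z_k$ have been selected. Conditional mutual information is hard to estimate for large $k$, so it is often replaced by a criterion from the family $J^{\beta,\gamma}$ of [1], which contains CIFE [6] and JMI [9]. Kubkowski, Łazęcka and Mielniczuk [3] showed that the empirical criterion has either a normal or a quadratic-form limit (their Theorem 1). They also described the second case for binary $Y$ and $\beta=\gamma\ne0$ (their Theorem 2). The closest related work is [5], which treats CIFE. A dichotomy of this kind was found earlier for multiinformation by Studený [8], and a recent Hessian calculation for mutual information is given in [7].

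Here we reprove both theorems of [3], assuming as there that all cell probabilities are positive. The proofs use only the central limit theorem and basic properties of information measures. There are two simplifications.

- The textbook identity "cross-entropy equals entropy plus divergence" [2] replaces the calculation of a gradient and a Hessian. It leaves only a Taylor expansion in one variable.
- The features are sorted in advance by whether they are independent of $Y$, rather than by the set $W$ of [3], which involves $X$. Each of the two cases then takes one step, no auxiliary lemma or system of equations is needed, and the converse follows as well.

For $\beta=\gamma>0$ small enough, including JMI, we also give an averaging argument that works for any finite-valued $Y$. One assertion of [3] cannot be proved: for $\beta=\gamma=1/k$, zero variance does not imply that $X$ and $Y$ are independent. We give a counterexample and the exact replacement.

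The detailed earlier proofs are in [4] and [5]. We did not have their texts at hand, so our comparison rests on [3] and on our recollection of [5]. As we recall it, that proof shows that certain probability ratios do not depend on $z_s$, solves the resulting equations in a separate lemma for binary $Y$, and counts the features of each type. Our proof of Theorem 2 shortens this route. The first observation, the two types and the count should be credited to those authors.

## 2 PRELIMINARIES

### 2.1 Information Measures

Let $S=\{1,\dots,k\}$ with $k\ge1$, $Z=(Z_s)_{s\in S}$ and $U=(X,Y,Z)$. Throughout, all variables take finitely many values and $p(u)=p(x,y,z)>0$ for every combination of values. For a subvector $A$ of $U$ and a vector $h$ indexed by $u$, let $h_A$ be the marginal obtained by summing out the other coordinates.

We write $I$ for (conditional) mutual information and $D(q\|p)=\sum q\ln(q/p)$, with $0\ln0=0$. Recall that $I(X,Y|Z_s)\ge0$, with equality exactly when $X\perp Y|Z_s$ [2]. Put

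$$
r(x,y)=\frac{p(y|x)}{p(y)},\qquad r_s(x,y,z_s)=\frac{p(y|x,z_s)}{p(y|z_s)},\qquad T=\{s\in S: Y\not\perp Z_s\}.
$$

Directly from the definitions,

$$
\begin{aligned}
r\equiv1&\iff X\perp Y,\\
r_s\equiv1&\iff X\perp Y|Z_s,\\
r_s\equiv r&\iff Z_s\perp Y|X\qquad\text{for }s\notin T.
\end{aligned}\tag{1}
$$

If $r$ is constant, summing $p(y|x)=r\,p(y)$ over $y$ shows that $r\equiv1$.

### 2.2 The Reduced-Order Measure and Its Density

The measure under study is

$$
J=J^{\beta,\gamma}(X,Y|Z)=I(X,Y)-\beta\sum_{s\in S}I(X,Z_s)+\gamma\sum_{s\in S}I(X,Z_s|Y).
$$

CIFE has $\beta=\gamma=1$ and JMI has $\beta=\gamma=1/k$. By definition $J=\mathrm E\,g(U)$, where

$$
g(u)=\ln\frac{p(x,y)}{p(x)p(y)}-\beta\sum_{s}\ln\frac{p(x,z_s)}{p(x)p(z_s)}+\gamma\sum_{s}\ln\frac{p(x,y,z_s)p(y)}{p(x,y)p(y,z_s)}.\tag{2}
$$

Thus $g(u)=\sum_A c_A\ln p_A(u_A)$, with coefficients that do not depend on $p$:

| $A$ | $X$ | $Y$ | $XY$ | $Z_s$ | $XZ_s$ | $YZ_s$ | $XYZ_s$ |
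|---|---|---|---|---|---|---|---|
| $c_A$ | $\beta k-1$ | $\gamma k-1$ | $1-\gamma k$ | $\beta$ | $-\beta$ | $-\gamma$ | $\gamma$ |

For $\beta=\gamma$, formula (2) becomes

$$
g=\ln r+\beta\sum_{s\in S}\ln\frac{r_s}{r}.\tag{3}
$$

## 3 DISTRIBUTIONS OF THE EMPIRICAL MEASURE

Let $f(q)=\sum_Ac_A\sum_a q_A(a)\ln q_A(a)$ be the value of the criterion at a distribution $q$. Then $J=f(p)$ and $\hat J=f(\hat p)$, where $\hat p$ is the empirical distribution of $n$ independent copies of $U$. Set

$$
\Sigma=n\operatorname{Var}(\hat p)=\operatorname{diag}(p)-pp^\top,\qquad \sigma^2=Df(p)^\top\Sigma\,Df(p),\qquad H=D^2f(p).
$$

This is the normalisation of [3, Theorem 1(i)]. The additional factor $1/n$ in the entries of $\Sigma$ printed in part (ii) there is a misprint.

**Theorem 1.** *For all real $\beta,\gamma$ we have $\sigma^2=\operatorname{Var}g(U)$, so $\sigma^2=0$ exactly when $g$ is constant. Moreover:*

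*(i) $n^{1/2}(\hat J-J)\xrightarrow{d}N(0,\sigma^2)$.*

*(ii) If $\sigma^2=0$, then $2n(\hat J-J)\xrightarrow{d}V^\top HV$, where $V\sim N(0,\Sigma)$. Almost surely $V^\top HV=Q(V)$, where*

$$
Q(h)=\sum_Ac_A\sum_a\frac{h_A(a)^2}{p_A(a)}.
$$

*Proof.* Writing $\ln q_A=\ln p_A+\ln(q_A/p_A)$ gives, for every distribution $q$,

$$
f(q)=g^\top q+\sum_Ac_A\,D(q_A\|p_A).
$$

Take $q=p+h$, so that the entries of $h$, and of each $h_A$, sum to zero. Since $(t+\varepsilon)\ln(1+\varepsilon/t)=\varepsilon+\varepsilon^2/(2t)+O(|\varepsilon|^3)$ for $t>0$, we get

$$
f(p+h)-f(p)=g^\top h+\tfrac12Q(h)+O(\|h\|^3).\tag{4}
$$

By uniqueness of Taylor coefficients, $Df(p)^\top h=g^\top h$ and $h^\top Hh=Q(h)$ on zero-sum vectors.

The vector $V_n=n^{1/2}(\hat p-p)$ has zero sum and covariance $\Sigma$. Hence $\sigma^2=\operatorname{Var}(g^\top V_n)=\operatorname{Var}g(U)$. By the central limit theorem $V_n\xrightarrow{d}V$, and $V$ also has zero sum almost surely. Now (4) reads

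$$
\hat J-J=n^{-1/2}g^\top V_n+(2n)^{-1}Q(V_n)+O_P(n^{-3/2}),
$$

which gives (i). If $g$ is constant, then $g^\top V_n=0$, which gives (ii). ∎

We turn to the case $\sigma^2=0$. Let $W=\{s\in S:r_s\not\equiv1\}$. This is the set defined in [3, (14)], and by (1) it consists of those $s$ for which $X\not\perp Y|Z_s$. The two scenarios of [3] can be stated as follows.

- **Scenario 1:** $W=\emptyset$ and $X\perp Y$.
- **Scenario 2:** $W$ is a nonempty proper subset of $S$, and $Z_s\perp Y|X$ for all $s\in W$.

**Theorem 2.** *Let $Y$ be binary and $\beta=\gamma\ne0$. Then $\sigma^2=0$ if and only if the following three conditions hold:*

- *(A) $X\perp Y|Z_s$ for all $s\in T$;*
- *(B) $Z_s\perp Y|X$ for all $s\notin T$;*
- *(C) $X\perp Y$ or $\beta|T|=1$.*

*In that case $J=0$, and:*

*(i) if $\beta^{-1}\in\{1,\dots,k-1\}$, Scenario 1 or Scenario 2 holds;*

*(ii) if $\beta^{-1}\notin\{1,\dots,k\}$, Scenario 1 holds;*

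*(iii) if $\beta^{-1}=k$, then $W=\emptyset$.*

*Proof.* Suppose that $g$ is constant. Only the $s$-th summand in (3) involves $z_s$, so $r_s$ does not depend on $z_s$. That is,

$$
p(y|x,z_s)=r_s(x,y)\,p(y|z_s).\tag{5}
$$

If $s\notin T$, the right side of (5) does not depend on $z_s$. This is (B).

If $s\in T$, summing (5) over $y$ shows that the vector $r_s(x,\cdot)-1$ is orthogonal to every $p(\cdot|z_s)$. Two of these probability vectors are distinct, so they span $\mathbb R^2$. Hence $r_s\equiv1$, which is (A).

By (1), conditions (A) and (B) say that $r_s\equiv1$ for $s\in T$ and $r_s\equiv r$ for $s\notin T$. Whenever they hold, (3) reduces to

$$
g=(1-\beta|T|)\ln r.\tag{6}
$$

This function is constant exactly when (C) holds, and then it is zero. This proves both directions of the equivalence, and also $J=0$.

It remains to read off (i)–(iii). If $X\perp Y$, then $r\equiv1$, so every $r_s\equiv1$ and Scenario 1 holds. Otherwise $W=S\setminus T$ and $\beta^{-1}=|T|\in\{1,\dots,k\}$. This gives Scenario 2 when $|T|<k$, and $W=\emptyset$ when $|T|=k$. ∎

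Theorem 2 of [3] consists of (i), (ii) and the assertion that Scenario 1 holds when $\beta^{-1}=k$. Example 1 below refutes that assertion. Part (iii) is its exact replacement, because for $\beta=1/k$ the condition $W=\emptyset$ already gives $g\equiv0$ in (3).

**Remark.** The case $\beta\gamma=0$, which [3] defers to its supplement, follows from (2) for any finite-valued $Y$. Let $g$ be constant. If $\gamma=0\ne\beta$, then $p(x|z_s)$ does not depend on $z_s$, so $X\perp Z_s$ for all $s$. If $\beta=0\ne\gamma$, then $p(x|y,z_s)$ does not depend on $z_s$, so $X\perp Z_s|Y$ for all $s$. In both cases, and also when $\beta=\gamma=0$, we are left with $g=\ln r$, so $X\perp Y$. Conversely, in each case the conditions obtained give $g\equiv0$.

### 3.1 Special Case: JMI and Other Small Weights

When $0<\beta|T|\le1$, or $\beta>0$ and $T=\emptyset$, a single average replaces the analysis of (5), and $Y$ need not be binary. This range always contains JMI.

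**Theorem 3.** *Let $Y$ be finite-valued, $\beta=\gamma>0$ and $\beta|T|\le1$. Then the following are equivalent: $\sigma^2=0$; $J=0$; conditions (A)–(C) hold.*

*Proof.* For $s\notin T$ we have $r_s/r=p(z_s|x,y)/p(z_s|x)$. Hence (3) can be written as

$$
g=(1-\beta|T|)\ln r+\beta\sum_{s\in T}\ln r_s+\beta\sum_{s\notin T}\ln\frac{p(z_s|x,y)}{p(z_s|x)},\tag{7}
$$

with nonnegative weights. Averaging under $p$ gives

$$
J=(1-\beta|T|)I(X,Y)+\beta\sum_{s\in T}I(X,Y|Z_s)+\beta\sum_{s\notin T}I(Y,Z_s|X).
$$

So $J\ge0$, with equality exactly under (A)–(C). These conditions give $g\equiv0$ by (7), and hence $\sigma^2=0$.

For the remaining implication, average under $q(u)=p(x)\,p(y,z_T)\,p(z_{S\setminus T}|x)$. The three kinds of ratios in (7) have respective $q$-means

$$
\sum p(x)p(y|x),\qquad \sum p(x)p(z_s)p(y|x,z_s),\qquad \sum p(x)p(y)p(z_s|x,y),
$$

all equal to 1. Since $\ln t\le t-1$, we obtain $\mathrm E_q\,g\le0$. If $g$ is constant, then $0\le J=\mathrm E_q\,g\le0$. ∎

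**Corollary 1.** *Let $Y$ be finite-valued. If $X\perp Y|Z_s$ for all $s\in S$, then $2n\,\widehat{JMI}\xrightarrow{d}Q(V)$. Otherwise $n^{1/2}(\widehat{JMI}-JMI)\xrightarrow{d}N(0,\sigma^2)$ with $\sigma^2>0$.*

*Proof.* By (3), $JMI=k^{-1}\sum_sI(X,Y|Z_s)$. By Theorem 3, this vanishes exactly when $\sigma^2=0$. Now apply Theorem 1. ∎

## 4 EXAMPLES

**Example 1 (Scenario 1 can fail for JMI).** Let all variables take values $\pm1$. For any $k\ge1$ and $0<\rho<1$ put

$$
p(x,y,z)=\frac{1+\rho^2xy}{4}\prod_{s=1}^k\frac{(1+\rho xz_s)(1+\rho yz_s)}{2(1+\rho^2xy)}.
$$

Each factor of the product sums to 1 over $z_s$. So $p$ is a positive distribution with

$$
p(x,y,z_s)=\tfrac18(1+\rho xz_s)(1+\rho yz_s).
$$

Thus $X\perp Y|Z_s$ for every $s$, and $\sigma^2=0$ for JMI. However, $\mathrm E X=\mathrm E Y=0$ and $\mathrm E XY=\rho^2$, so $X\not\perp Y$.

This contradicts Theorem 2(ii) of [3] at $\beta^{-1}=k$, and the last assertion of Corollary 1 there. The discussion following that corollary states the correct condition for JMI, and the limit laws used by the test in [3] are unaffected.

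**Example 2 (Theorem 2 can fail for nonbinary $Y$).** Let $(X_s,Y_s,Z_s)$, $s=1,2$, be independent copies of the triple in Example 1 with $k=1$. Put $X=(X_1,X_2)$, $Y=(Y_1,Y_2)$ and $a_s=1+\rho^2x_sy_s$. Then

$$
r=a_1a_2,\qquad r_1=a_2,\qquad r_2=a_1.
$$

For CIFE, (3) gives $g=\ln(r_1r_2/r)\equiv0$, so $\sigma^2=0$. Yet $T=W=S$, so (A) and both scenarios fail. Here $\beta|T|=2$, so the bound on $\beta|T|$ in Theorem 3 cannot simply be dropped either.

## 5 CONCLUSIONS

For positive distributions on finite sets, both limit laws of $\hat J^{\beta,\gamma}$ follow from expansion (4), and the quadratic-form case occurs when the density $g$ is constant. For binary $Y$ and $\beta=\gamma\ne0$, constancy forces $g=(1-\beta|T|)\ln r$, from which the scenarios of [3] and the correction for JMI are read off. For $\beta=\gamma>0$ and $\beta|T|\le1$, the same characterisation holds for any finite-valued $Y$. We have not characterised zero variance for distinct nonzero $\beta,\gamma$, nor for nonbinary $Y$ with $\beta=\gamma\ne0$ outside that range.

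## References

1. Brown, G., Pocock, A., Zhao, M., Luján, M.: Conditional likelihood maximisation: a unifying framework for information theoretic feature selection. J. Mach. Learn. Res. **13**, 27–66 (2012)
2. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
3. Kubkowski, M., Łazęcka, M., Mielniczuk, J.: Distributions of a general reduced-order dependence measure and conditional independence testing. In: Computational Science – ICCS 2020. Springer (2020). DOI: 10.1007/978-3-030-50436-6_51
4. Kubkowski, M., Łazęcka, M., Mielniczuk, J.: Supplemental material to [3] (2020), github.com/lazeckam/JMI_CondIndTest
5. Kubkowski, M., Mielniczuk, J., Teisseyre, P.: How to gain on power: novel conditional independence tests based on short expansion of conditional mutual information. J. Mach. Learn. Res. **22**(62), 1–57 (2021)
6. Lin, D., Tang, X.: Conditional infomax learning: an integrated framework for feature extraction and fusion. In: ECCV 2006, Part I, pp. 68–82 (2006)
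7. Marinescu, M.: Mutual information second order expansion is the Pearson's chi-square statistic. arXiv:2607.18425 (2026)
8. Studený, M.: Asymptotic behaviour of empirical multiinformation. Kybernetika **23**(2), 124–135 (1987)
9. Yang, H.H., Moody, J.: Data visualization and feature selection: new algorithms for nongaussian data. Advances in Neural Information Processing Systems **12**, 687–693 (1999)
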